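\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Var}{\operatorname{Var}}

\begin{document}

\title{On the Number of Tests in Differentially Private\\ Group Testing: A $\log^{3/2} n$ Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks how many pooled tests are needed to identify, approximately, $d$ infected individuals out of $n$ while the outcomes remain differentially private. We work in the model of Gonen, Langberg, and Sprintson, where the pools are fixed and a specimen collector may overwrite outcomes with arbitrarily correlated noise. Without privacy, $\Theta(d\log(n/d))$ tests are necessary and sufficient when a constant fraction of the infected individuals may be misidentified.

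We show that privacy changes the exponent of the logarithm. First, any nontrivial privacy guarantee requires $\Omega(d\log^{3/2}(n/d)/\sqrt{1+\eps})$ tests, where $\eps$ is the privacy loss. Second, for $d=(\log n)^{o(1)}$ and every $\eps\le\ln n$, we match this bound up to a factor $(\log n)^{o(1)}$ with a scheme that meets the accuracy requirement with probability one. At $\eps=0$, the scheme is asymptotically as private as any such scheme with unlimited tests. For larger $d$, we determine the number of tests needed for nontrivial privacy with constant $\eps$ up to a factor $O(\sqrt{\log(n/d)})$.
\end{abstract}

\section{Introduction}

Specimens are pooled in order to save tests. If $d$ of $n$ individuals are infected and a constant fraction of them may be misidentified, then $O(d\log(n/d))$ pools, fixed in advance, suffice \cite{DGV,INR}. The outcomes, however, also inform the lab about particular people, who may decline to be tested for that reason.

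Gonen, Langberg, and Sprintson \cite{GLS} addressed this concern by requiring the outcomes to be differentially private \cite{DMNS}. They studied the trade-off between accuracy and privacy, and placed no limit on the number of tests. We ask \emph{how many tests privacy costs}. One might expect a constant factor, which is the cost of protection against an eavesdropper who sees a fixed fraction of the outcomes \cite{CCG}. The cost turns out to grow with the population.

\textbf{Private group testing with fixed pools.} A \emph{specimen collector} assembles $L$ pools according to a public design. The collector cannot test specimens, but can secretly replace any pool by a contaminated or a clean one. A \emph{lab} tests the pools. It should recover the infected set up to $\beta$ errors, except with probability $\eps_1$, and everything it sees should be $(\eps_2,\delta)$-differentially private. The case $\eps_1+\delta=1$ is trivial: the collector spoils all tests with probability $\eps_1$ and otherwise runs a non-private design. We call a guarantee \emph{nontrivial} if $\eps_1+\delta$ is bounded away from $1$.

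\textbf{Contribution.} We prove that every nontrivial guarantee needs $\Omega(d\log^{3/2}(n/d)/\sqrt{1+\eps_2})$ tests. We then construct a scheme which shows that both the exponent $3/2$ and the dependence on $\eps_2$ are correct when $d$ is fixed or grows slowly. For example, fix $1\le\beta<d$ and $a>0$, and let $\eps_1=\eps_2=0$. With $(\log n)^{3/2-a}$ tests, the best achievable $\delta$ tends to $1$. With $(\log n)^{3/2+a}$ tests it tends to $1-\beta/d$, and further tests do not improve this limit.

The exponent has a simple explanation. An infected individual must influence about $\log n$ outcomes, and can only move them from negative to positive. Hiding a shift in $\log n$ coordinates takes noise of amplitude about $\sqrt{\log n}$ in each. Since tests are binary, this amplitude is paid for by repeating pools. The lower bound has to show that no design and no correlated noise avoids this cost. The upper bound has to reveal some individuals and hide the others while reading each pool only a few times.

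\textbf{Related work.} The closest work is \cite{GLS}, from which we take the model. Its converse does not involve $L$, and its group testing scheme has $\delta=1-\frac{\beta-1}{n-d}$. To our knowledge, the only lower bounds on $L$ available so far were those that hold without privacy. Other notions of secrecy for group testing appear in \cite{CCG,AFBC}.

Our lower bound uses a correlation score of the kind developed for fingerprinting codes and tracing attacks \cite{Tardos,BUV,DSSUV}. Lyu and Talwar \cite{LT} adapt such scores to general sets of vectors, for algorithms that estimate means. In our setting the scheme chooses the vectors and need not estimate any mean. We therefore pass to a subpopulation on which all linear statistics concentrate. The idea of giving up entropy to remove correlations is due to earlier work, see \cite{RT,Eldan}. We prove a version with exponential tails that suits sparse pools.

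Our construction uses pools of Kautz--Singleton type \cite{KS}, restrictions of polynomials to lines \cite{BF}, the product polynomial of \cite{ALRS}, and multiplicative masking as in \cite{BB}. It also uses the private simultaneous messages technique of \cite{FKN}, which rests on \cite{Barrington,Kilian}.

\section{Model and Statement of Results}\label{sec:model}

Let $V$ be a set of $n$ individuals and let $E$ be the family of its subsets of size $d$. The infected set is $e\in E$. For $s,s'\subseteq V$, let $\dist(s,s')=\max\{|s\setminus s'|,|s'\setminus s|\}$. Two sets in $E$ are \emph{neighbors} if their distance is $1$. Throughout, $\beta$ is an integer with $0\le\beta<d<n$.

A \emph{scheme with $L$ tests} consists of fixed pools $T_1,\dots,T_L\subseteq V$, a random vector $U\in\{0,1,2\}^L$ that is independent of $e$, and a decoder $\cD:\{0,1\}^L\to2^V$. Pools may repeat, and the coordinates of $U$ may be dependent. The lab observes
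\begin{equation}\label{eq:model}
\cT(e)_t=\begin{cases}U_t,& U_t\in\{0,1\},\\ \one[T_t\cap e\ne\emptyset],& U_t=2.\end{cases}
\end{equation}
This is the model of noise added after pooling in \cite{GLS}. As observed there, it includes their model in which specimens are contaminated before pooling.

\begin{definition}[\cite{GLS}]\label{def:dp}
A scheme is $(\eps_1,\eps_2,\delta,\beta)$ differentially private if it has the following two properties.
\begin{itemize}
\item[(i)] (accuracy) $\Pr[\dist(\cD(\cT(e)),e)\le\beta]\ge1-\eps_1$ for all $e\in E$.
\item[(ii)] (privacy) $\Pr[\cT(e)\in A]\le\exp(\eps_2)\Pr[\cT(e')\in A]+\delta$ for all neighbors $e,e'$ and all $A\subseteq\{0,1\}^L$.
\end{itemize}
\end{definition}

Our main result is the following.

\begin{theorem}\label{thm:main}
For every $\gamma\in(0,1)$ there is $c>0$ such that, if $2\le d\le cn$, $\beta\le(1-\gamma)d$, and $\eps_1+\delta\le1-\gamma$, then every $(\eps_1,\eps_2,\delta,\beta)$ differentially private scheme has
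\begin{equation}\label{eq:lower}
L\ \ge\ c\,\frac{d\,\ln^{3/2}(n/d)}{\sqrt{1+\eps_2}}.
\end{equation}
In the other direction, there is an absolute constant $C$ such that, for all $d\ge2$, $\eta\in(0,1)$, $0\le\eps_2\le\ln n$, and integers $m\ge1$, there is a $(0,\eps_2,1-\frac{\beta}{d}+\eta,\beta)$ differentially private scheme with
\begin{equation}\label{eq:upper}
L\ \le\ \Big(\frac{dm}{\eta}\Big)^{Cm}\,\frac{(\ln n)^{3/2+C/m}}{\sqrt{1+\eps_2}}.
\end{equation}
\end{theorem}

Theorem~\ref{thm:main} is proved in Section~\ref{sec:main}. Taking $m$ to be an arbitrarily large constant gives the threshold in the title.

\begin{corollary}\label{cor:threshold}
Fix $\gamma>0$ and let $n\to\infty$, with $2\le d\le(\ln n)^{o(1)}$, $\beta\le(1-\gamma)d$, and $0\le\eps_2\le\ln n$. If
\[
1-\frac{\beta}{d}+\gamma\ \le\ \delta\ \le\ 1-\eps_1-\gamma,
\]
then the least number of tests in an $(\eps_1,\eps_2,\delta,\beta)$ differentially private scheme is
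\[
\frac{(\ln n)^{3/2+o(1)}}{\sqrt{1+\eps_2}}.
\]
\end{corollary}

For $\eps_1=\eps_2=0$, the corollary covers essentially all feasible nontrivial values of $\delta$. Indeed, \cite[Theorem 3]{GLS} shows that if $\beta^2\le n$, then for any number of tests
\[
\delta\ \ge\ \frac{(d-\beta)(n-d-\beta)-\beta^2}{d(n-d)}=1-\frac{\beta}{d}-\frac{\beta}{n-d}.
\]

For fixed $m$, the bound \eqref{eq:upper} is polynomial in $d$. Our second result shows that the linear dependence on $d$ in \eqref{eq:lower} can be attained, at the cost of a factor $\sqrt{\ln(n/d)}$, a larger $\delta$, and a small error probability.

\begin{theorem}\label{thm:linear}
For all $\gamma,\eta\in(0,1)$ there is $C$ such that, if $C\le d\le n/2$ and $\beta\ge\gamma d$, then there is an $(\eta,0,1-\gamma^2/8,\beta)$ differentially private scheme with $L\le Cd\ln^2(n/d)$.
\end{theorem}

This guarantee is nontrivial when $\eta<\gamma^2/8$. Theorem~\ref{thm:linear} is proved in Section~\ref{sec:linear}. Section~\ref{sec:collector} discusses which features of the model cause the extra cost. Notation introduced in a proof is local to its section or subsection.

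\section{Proof of Theorem~\ref{thm:main}}\label{sec:main}

\subsection{Upper bound on $L$}

We first give the collector an extra ability, that of inverting an outcome, and later remove it. A \emph{relaxed scheme of length $N$} has fixed pools $T_1,\dots,T_N$ and a random pair $a,b\in\{0,1\}^N$ that is independent of $e$. With $z_i(e)=\one[T_i\cap e\neq\emptyset]$, the lab receives the message
\[
Z(e)_i=a_i\oplus b_iz_i(e),\qquad i\le N.
\]
Thus, once the collector's coins are fixed, $Z(e)_i$ may be any Boolean function of $z_i(e)$. We say that the relaxed scheme has \emph{leakage} $\delta_0$ if some decoder always returns a set within distance $\beta$ of $e$, and $Z(e)$ and $Z(e')$ have total variation distance at most $\delta_0$ for all neighbors $e,e'$.

We use the following standard tool.

\begin{lemma}[\cite{Barrington,Kilian,FKN}]\label{lem:psm}
Let $\Gamma$ be a function of a binary input $\xi$ with $J$ output bits, each computed by a Boolean circuit of fan-in two and depth $D$. There is a randomized encoding of $\xi$ by at most $7J4^D$ bits such that:
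(a) each bit is a function of the coins and of one input bit, whose index is fixed in advance;
(b) the encoding always determines $\Gamma(\xi)$;
(c) its distribution depends on $\xi$ only through $\Gamma(\xi)$.
\end{lemma}

\begin{proof}
Consider one output bit. Barrington's theorem gives a product $g_1\cdots g_B$ of $B\le4^D$ permutations of five points, each determined by one input bit, that equals the identity if the output is $0$ and a fixed $5$-cycle otherwise. Let $\pi_1,\dots,\pi_{B-1}$ be independent uniform permutations and let $\pi_0=\pi_B$ be the identity. The sequence $(\pi_{i-1}^{-1}g_i\pi_i)_{i\le B}$ is uniform among all sequences with the same product. Write each term with seven bits, and use independent coins for different output bits.
\end{proof}

Applying Lemma~\ref{lem:psm} to an entire decoder would raise $\log n$ to a large power. We apply it to many small computations that read disjoint sets of pools and yet agree on which individuals to reveal. Set
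\[
K=\lceil\log_2n\rceil,\qquad \Delta=m\lceil K^{1/m}\rceil,\qquad r=d-\beta,
\]
and let $q$ be a prime in $[2d^2\Delta/\eta,\,4d^2\Delta/\eta]$. Write $\F=\F_q$.

\begin{lemma}\label{lem:relaxed}
There is a relaxed scheme with leakage $1-\beta/d+\eta$ whose length satisfies $q^m\le N\le q^{m+O(1)}$. The implied constant is absolute.
\end{lemma}

\begin{proof}
\emph{The pools.} The polynomials in $m$ variables over $\F$ of total degree at most $\Delta$ form a space of dimension $\binom{\Delta+m}{m}\ge(\Delta/m)^m\ge K$. We can therefore assign distinct such polynomials $f_j$ to the individuals $j\in V$. For $x\in\F^m$ and $y\in\F$, let
\[
T_{x,y}=\{j:f_j(x)=y\}.
\]
The noiseless outcomes of these pools describe the sets $S_x=\{f_j(x):j\in e\}$.

The collector draws a uniform point $\alpha\in\F^m$. Call $\alpha$ \emph{separating} for $e$ if the values $f_j(\alpha)$, $j\in e$, are distinct. By the Schwartz--Zippel lemma, this fails with probability at most $\binom d2\Delta/q\le\eta/2$.

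\emph{The computation on one line.} Parametrize each line through $\alpha$ as $x(\tau)=\alpha+\tau\omega$, using a fixed representative $\omega$ of its direction. On a given line, let $P_j(\tau)=f_j(x(\tau))$ and
\[
Q(\tau,Y)=\prod_{\substack{i,j\in e\\ i\ne j}}\big(P_i(\tau)-P_j(\tau)\big)\cdot\prod_{j\in e}\big(Y-P_j(\tau)\big).
\]
The first product vanishes when two of the values coincide. Hence, for $\tau,y\in\F$ and $S=S_{x(\tau)}$,
\begin{equation}\label{eq:Qvalues}
Q(\tau,y)=\one[|S|=d]\prod_{\substack{s,s'\in S\\ s\neq s'}}(s-s')\prod_{s\in S}(y-s).
\end{equation}
Also, $\deg_\tau Q\le d^2\Delta\le q-2$ and $\deg_YQ<q$. So the coefficients of $Q$ are fixed linear combinations of the values \eqref{eq:Qvalues} with $\tau\neq0$. The polynomial $Q(0,Y)$ is nonzero exactly when $\alpha$ is separating, and then its roots are the elements of $S_\alpha$.

Let $\cR=\F[\tau,Y]/(\tau^{\Delta+1},Y^{\Delta+1})$. An element of $\cR$ is a unit if and only if its constant term is nonzero. The collector draws a uniform sequence $(i_1,\dots,i_r)$ of distinct ranks in $\{1,\dots,d\}$, common to all lines. For each line separately, it draws independent uniform units $\rho_1,\dots,\rho_r$ of $\cR$. We define a function $\Gamma$ of the ranks, the units, and the $q(q-1)$ bits that describe the sets $S_{x(\tau)}$, $\tau\ne0$.
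\begin{itemize}
\item If $Q(0,Y)=0$, it outputs the flag $0$ and the sets $S_{x(\tau)}$, $\tau\neq0$.
\item Otherwise, let $y_l$ be the $i_l$-th smallest root of $Q(0,Y)$, with $\F$ ordered as $0,\dots,q-1$. It outputs the flag $1$ and, for each $l\le r$, the value $y_l$ and the element $Q(\tau,Y+y_l)\rho_l\in\cR$.
\end{itemize}
Outputs are padded with zeros to a common length $q^{O(1)}$.

We check that $\Gamma$ has depth $O(\log q)$. Any function of $O(\log q)$ bits has this depth, by table lookup. So does a sum of $q^{O(1)}$ field elements, by carry-save addition followed by a lookup. So does a product of $q^{O(1)}$ field elements, by testing for zeros and summing discrete logarithms. Each of the following steps uses a constant number of layers of these operations: evaluating \eqref{eq:Qvalues}; interpolating; evaluating $Q(0,y)$ at every $y$; counting the roots below each $y$ and selecting $y_l$; expanding $Q(\tau,Y+y_l)$ by the binomial theorem; multiplying by $\rho_l$; and selecting the output according to the flag. Lemma~\ref{lem:psm} thus gives an encoding for $\Gamma$ of length $B=q^{O(1)}$.

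\emph{The message.} The design contains $B$ copies of every pool $T_{x,y}$. Encode $\Gamma$ on every line through $\alpha$, with independent coins. Given all coins of the collector, bit $i$ of the encoding on a line depends on the outcome of at most one pool $T_{x(\tau),y}$ with $\tau\ne0$. Send this bit through copy $i$ of that pool, or through copy $i$ of $T_{x(1),0}$ if its input bit is a rank or unit bit. The lines through $\alpha$ partition $\F^m\setminus\{\alpha\}$, so no copy is used twice. Unused copies are set to $0$, and $\lceil m\log_2q\rceil$ further positions spell out $\alpha$. The length is $N=q^{m+1}B+\lceil m\log_2q\rceil$.

By Lemma~\ref{lem:psm}, the message determines $\alpha$ and the values of $\Gamma$ on all lines. Conditioned on these, its distribution does not depend on $e$.

\emph{Accuracy.} Suppose that $\alpha$ is not separating. The lab then learns $S_x$ for all $x\ne\alpha$. For $j\notin e$, the polynomial $\prod_{i\in e}(f_j-f_i)$ is nonzero at $q^{m-1}(q-d\Delta)\ge2$ or more points. Therefore $e=\{j:f_j(x)\in S_x\text{ for all }x\ne\alpha\}$, and the lab outputs $e$.

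Suppose that $\alpha$ is separating. Let $j_l\in e$ be the individual with $f_{j_l}(\alpha)=y_l$. This individual is the same on all lines. On a given line, put $\tilde P=P_{j_l}-y_l$. Every factor of $Q(\tau,Y+y_l)$ other than $Y-\tilde P$ has a nonzero constant term. Consequently,
\begin{equation}\label{eq:mask}
Q(\tau,Y+y_l)\rho_l=(Y-\tilde P(\tau))\rho_l'\quad\text{in }\cR,
\end{equation}
where, given $\alpha$ and the ranks, the $\rho'_l$ over all $l$ and all lines are independent uniform units.

The element \eqref{eq:mask} determines $\tilde P$. To see this, suppose that it also equals $(Y-\hat P)\hat\rho$, with $\hat\rho$ a unit and $\hat P\in\F[\tau]$ of degree at most $\Delta$. Since $\tilde P(0)=0$, the substitution $Y\mapsto\tilde P$ is a ring homomorphism $\cR\to\F[\tau]/(\tau^{\Delta+1})$. Applying it shows that $\tilde P-\hat P$ times a unit is zero, so $\hat P=\tilde P$. The lab thus learns $f_{j_l}$ on every line through $\alpha$, hence on all of $\F^m$. As $\Delta<q$, this identifies $j_l$. The lab outputs $\{j_1,\dots,j_r\}$, which is at distance $\beta$ from $e$.

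\emph{Privacy.} Let $e,e'$ be neighbors and use the same $\alpha$ for both. With probability at least $1-\eta$, it is separating for both. Given such an $\alpha$, the sequence $(j_1,\dots,j_r)$ is a uniform sequence of distinct infected individuals. By \eqref{eq:mask}, the distribution of the message given $\alpha$ and this sequence does not depend on the rest of the infected set. Each sequence inside $e\cap e'$ is equally likely under $e$ and $e'$, and together these sequences have probability $1-r/d=\beta/d$. The total variation distance is therefore at most $1-\beta/d+\eta$.
\end{proof}

We now remove the inversions. Each message bit becomes the parity of the number of positive outcomes in a block of tests. An inversion is then an addition with a carry, and noise hides the carries.

\begin{lemma}\label{lem:monotone}
Let $\eta\in(0,1)$ and $\eps_2\ge0$. A relaxed scheme of length $N$ and leakage $\delta_0$ yields a $(0,\eps_2,\delta_0+2\eta,\beta)$ differentially private scheme of the form \eqref{eq:model} with
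\[
L=O\left(N+\frac{N^{3/2}}{\eta}\sqrt{\frac{\ln(2N/\eta)}{1+\eps_2}}\right).
\]
\end{lemma}

\begin{proof}
Let $\sigma=\eta^{-1}\sqrt{N/(1+\eps_2)}$ and $R=2+\lceil\sigma\sqrt{2\ln(2N/\eta)}\rceil$. Draw $g\sim\mathcal N(0,\sigma^2I_N)$ independently of $(a,b)$. Put $G=\lfloor g\rfloor$, rounded coordinatewise, if $\|\lfloor g\rfloor\|_\infty\le R$, and put $G=0$ otherwise. A union bound gives
\begin{equation}\label{eq:trunc}
\Pr[\|\lfloor g\rfloor\|_\infty>R-1]\le\eta.
\end{equation}

Block $i$ consists of $4R+2$ copies of $T_i$. The collector forces the first $2(G_i+R)+a_i$ outcomes to $1$. It leaves the next test intact if $b_i=1$, and it forces all remaining outcomes to $0$. The block is then a run of ones followed by zeros, and the length of the run is
\[
2(G_i+R)+a_i+b_iz_i(e)=2(G_i+c_i+R)+Z(e)_i,\qquad c_i=a_ib_iz_i(e).
\]
So the observation is a one-to-one function of the pair $(Z(e),G+c)$. In particular, the lab always recovers $Z(e)$, which gives accuracy with $\eps_1=0$.

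Fix $c,c'\in\{0,1\}^N$. The log-likelihood ratio $\Lambda$ of $g+c$ against $g+c'$, evaluated at $g+c$, has distribution $\mathcal N(\mu,2\mu)$, where $\mu=\|c-c'\|^2/(2\sigma^2)\le\eta^2(1+\eps_2)/2$. Hence, for every measurable $A$,
\begin{align*}
\Pr[g+c\in A]-\exp(\eps_2)\Pr[g+c'\in A]&\le\Ex\big(1-\exp(\eps_2-\Lambda)\big)_+\le\Ex\min\{1,(\Lambda-\eps_2)_+\}\\
&\le\frac{\Ex\Lambda_+}{1+\eps_2}\le\frac{\mu+\sqrt{\mu/\pi}}{1+\eps_2}\le\eta.
\end{align*}
The same bound holds after rounding down. For $A\subseteq\mathbb Z^N$, let $A'=\{y\in A:\|y-c\|_\infty\le R-1\}$. The event $\lfloor g\rfloor+c'\in A'$ implies $G=\lfloor g\rfloor$. Together with \eqref{eq:trunc}, this gives
\begin{align}
\Pr[G+c\in A]&\le\eta+\Pr[\lfloor g\rfloor+c\in A']\le2\eta+\exp(\eps_2)\Pr[\lfloor g\rfloor+c'\in A']\nonumber\\
&\le2\eta+\exp(\eps_2)\Pr[G+c'\in A].\label{eq:carry}
\end{align}

For neighbors $e,e'$, couple the coins of two runs of the relaxed scheme so that $Z(e)=Z(e')$ with probability at least $1-\delta_0$. For each pair of coin values with equal messages, apply \eqref{eq:carry} to the two carry vectors. Averaging gives privacy with parameters $\eps_2$ and $\delta_0+2\eta$.
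\end{proof}

\begin{lemma}[Upper bound of Theorem~\ref{thm:main}]
Under the assumptions of the second part of Theorem~\ref{thm:main}, there is a scheme with the stated privacy that satisfies \eqref{eq:upper}.
\end{lemma}

\begin{proof}
Combine Lemmas~\ref{lem:relaxed} and~\ref{lem:monotone}. We have $N\ge q^m\ge K\ge\eps_2$, so the second term in Lemma~\ref{lem:monotone} dominates up to a constant. Since $m\le q$ and $1/\eta\le q$,
\[
L\le\frac{q^{3m/2+O(1)}}{\sqrt{1+\eps_2}},\qquad\delta=1-\frac\beta d+3\eta.
\]
Substitute $q\le8d^2mK^{1/m}/\eta$ and replace $\eta$ by $\eta/3$.
\end{proof}

\subsection{Lower bound on $L$}

Fix a scheme that satisfies the assumptions of the first part of Theorem~\ref{thm:main}, and set
\[
k=\ln(n/d),\qquad M=\max\{1,L/(dk)\},\qquad\eta=\gamma/6,\qquad\kappa=\eta\gamma/10.
\]
In this subsection, $C$ denotes constants that depend only on $\gamma$. We assume that $k$ is large in terms of $\gamma$, which the condition $d\le cn$ permits. Let $h$ be the binary entropy function in nats, and let $z(j)\in\{0,1\}^L$ be given by $z_t(j)=\one[j\in T_t]$. Our aim is to show that $(1+\eps_2)M^2=\Omega(k)$.

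The first step uses neither accuracy nor privacy. It finds a large subpopulation on which no vector correlates well with more than a few of the $z(j)$.

\begin{lemma}\label{lem:sub}
There is a set $W\subseteq V$ of size $N\ge d\exp(k/2)$ with the following property. Let $p_t=|T_t\cap W|/N$ and $x_t=dp_t$. For $\theta\in\mathbb R^L$ and $j$ uniform in $W$, let
\[
X_\theta=\langle\theta,z(j)-p\rangle,\qquad v(\theta)=\sum_t\theta_t^2x_t(1+x_t)^2,\qquad b(\theta)=\max_t|\theta_t|(1+x_t)^2.
\]
Then, for all $\theta$ and all $s\ge1$,
\begin{align}
\Pr\Big[X_\theta>2\sqrt{sMv(\theta)/d}+4sMb(\theta)\Big]&\le\exp(1-s),\label{eq:tail}\\
\Ex X_\theta^2&\le C\big(Mv(\theta)/d+M^2b(\theta)^2\big).\label{eq:second}
\end{align}
\end{lemma}

\begin{proof}
Let $\psi(x)=-x\ln(1+1/x)$, with $\psi(0)=0$. This function takes values in $[-1,0]$ and has $\psi''(x)=1/(x(1+x)^2)$. For $x>0$ and $y\ge0$, put $D(y,x)=\psi(y)-\psi(x)-\psi'(x)(y-x)$. We claim that
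\begin{equation}\label{eq:breg}
D(y,x)\ge\frac{(y-x)^2}{2\max\{x,y\}(1+x)^2}.
\end{equation}
For $y\le x$, this holds because $\psi''$ is decreasing. For $y>x$, use $\frac{1+u}{u}\ge\frac{1+y}{y}$ on $[x,y]$ to get
\[
D(y,x)=\int_x^y\frac{y-u}{u(1+u)^2}\,du\ge\frac{1+y}{y}\int_x^y\frac{y-u}{(1+u)^3}\,du=\frac{(y-x)^2}{2y(1+x)^2}.
\]
Since $\max\{x,y\}\le x+|y-x|$, solving the quadratic inequality given by \eqref{eq:breg} yields
\begin{equation}\label{eq:shift}
|y-x|\le(1+x)\sqrt{2xD(y,x)}+2(1+x)^2D(y,x).
\end{equation}

For nonempty $A\subseteq V$, let $x_t(A)=d|T_t\cap A|/|A|$ and
\[
\Phi(A)=\ln|A|+\frac1{2Md}\sum_t\psi(x_t(A)).
\]
Choose $W$ to maximize $\Phi$. As $L\le Mdk$, we have $\ln N\ge\Phi(W)\ge\Phi(V)\ge\ln n-k/2$, which is the asserted size. Pools with $x_t=0$ do not meet $W$, and we omit them from the sums below.

Let $A$ be a nonempty proper subset of $W$ and let $a=|A|/N$. Maximality gives $\Phi(W)\ge a\Phi(A)+(1-a)\Phi(W\setminus A)$. Since $x_t=ax_t(A)+(1-a)x_t(W\setminus A)$, this inequality reads
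\[
h(a)\ge\frac1{2Md}\sum_t\big[aD(x_t(A),x_t)+(1-a)D(x_t(W\setminus A),x_t)\big].
\]
Using $D\ge0$ and $h(a)\le a(1+\ln(1/a))$, we obtain
\begin{equation}\label{eq:budget}
\sum_tD(x_t(A),x_t)\le2Md\,(1+\ln(1/a)).
\end{equation}
This also holds for $A=W$.

If $a\ge\exp(1-s)$, then \eqref{eq:shift}, \eqref{eq:budget}, and the Cauchy--Schwarz inequality give
\[
\Ex[X_\theta\mid j\in A]=\frac1d\sum_t\theta_t(x_t(A)-x_t)\le2\sqrt{sMv(\theta)/d}+4sMb(\theta).
\]
The set on which $X_\theta$ exceeds the right-hand side therefore cannot have probability $\exp(1-s)$ or more. This proves \eqref{eq:tail}.

Finally, let $\lambda$ be the threshold in \eqref{eq:tail} at $s=1$. Applying \eqref{eq:tail} to $\pm\theta$ gives $\Pr[|X_\theta|>s\lambda]\le2\exp(1-s)$ for $s\ge1$. Integration gives $\Ex X_\theta^2\le9\lambda^2$, which implies \eqref{eq:second}.
\end{proof}

From now on, all infected individuals are drawn from $W$. Let $q_t$ be the probability that a uniform $d$-subset of $W$ avoids $T_t$, and let
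\[
I=\{t:h(q_t)\ge\kappa/M\}.
\]
Call a value $u$ of the noise \emph{informative} if $\sum_{t\in I:\,u_t=2}h(q_t)\ge\kappa dk$.

\begin{lemma}\label{lem:fano}
The noise $U$ is informative with probability at least $1-\eps_1-\eta$. In particular, $L\ge\kappa dk$.
\end{lemma}

\begin{proof}
Let $e$ be a uniform $d$-subset of $W$. Let $\pi(u)$ be the probability that the decoder's output is within distance $\beta$ of $e$, given $U=u$. By accuracy, $\Ex\pi(U)\ge1-\eps_1$, so $\pi(U)\ge\eta$ with probability at least $1-\eps_1-\eta>0$. Fix $u$ with $\pi(u)\ge\eta$.

An output within distance $\beta$ of $e$ has at most $2d$ elements and shares at least $d-\beta\ge\gamma d$ of them with $e$. A fixed output is therefore within distance $\beta$ of $e$ with probability at most
\[
4^d(d/N)^{\gamma d}\le\exp(-\gamma dk/4).
\]
Conditioning on whether the decoder succeeds, as in Fano's inequality, gives
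\[
H(e\mid\cT(e),U=u)\le\ln2+\ln\binom Nd-\pi(u)\gamma dk/4.
\]
Hence
\[
\sum_{t:\,u_t=2}h(q_t)\ge H(\cT(e)\mid U=u)\ge\eta\gamma dk/4-\ln2\ge2\kappa dk.
\]
The tests outside $I$ contribute at most $L\kappa/M\le\kappa dk$, so $u$ is informative. The last assertion follows from $h\le1$.
\end{proof}

Our score gives a test $t\in I$ the weight
\[
w_t=2+\ln\frac1{q_t(1-q_t)}.
\]

\begin{lemma}\label{lem:weights}
Suppose that $M^2\le k$. For every $t\in I$:
\begin{itemize}
\item[(a)] $1+x_t\le w_t$ and $w_t^4\le CM$;
\item[(b)] $h(q_t)\le w_tx_tq_t$;
\item[(c)] $(1-p_t)^{d-1}w_t^5x_t\le C_0$, where $C_0$ is an absolute constant.
\end{itemize}
\end{lemma}

\begin{proof}
We drop the index $t$. Since $q>0$,
\begin{equation}\label{eq:hyper}
q=\prod_{i=0}^{d-1}\Big(1-\frac{pN}{N-i}\Big)\le(1-p)^d,
\end{equation}
with all factors positive. This and the union bound give $1-q\le x\le\ln(1/q)$, so $1+x\le w$. The inequality $h(q)\le2\sqrt{q(1-q)}$ gives $q(1-q)\ge\kappa^2/(4M^2)$. Thus $w\le C(1+\ln M)$, which completes (a).

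For $y\in(0,1)$ we have $\frac{\ln(1/y)}{1-y}\le1+\ln(1/y)$. Adding the cases $y=q$ and $y=1-q$ gives $h(q)\le wq(1-q)\le wqx$, which is (b).

For (c), since $k$ is large,
\[
1-p\ge q\ge\frac{\kappa^2}{4k}\ge2\exp(-k/2)\ge\frac d{N-d}.
\]
Every factor in \eqref{eq:hyper} is therefore at least $1-p-\frac{pd}{N-d}\ge(1-p)^2$. So $q\ge(1-p)^{2d}$, and $d\ge2$ gives $(1-p)^{d-1}\le q^{1/4}$. The expression in (c) is at most
\[
q^{1/4}\Big(2+\ln\frac1{q(1-q)}\Big)^5\ln\frac1q,
\]
which is bounded on $(0,1)$.
\end{proof}

Let $S$ be a uniform $(d-1)$-subset of $W$. We think of $S$ as the infected individuals known to an attacker. Define
\[
R(S)=\{t\in I:T_t\cap S=\emptyset\},\qquad f_u(S)=\sum_{t\in R(S):\,u_t=2}w_tp_t(1-p_t).
\]
The quantity $f_u(S)$ will be the main term in the score of the remaining infected individual. As $\delta$ may be close to $1$, we need it to be large with high probability.

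\begin{lemma}\label{lem:signal}
Suppose that $M^2\le k$ and that $u$ is informative. Then $\Ex f_u(S)\ge\kappa k$ and $\Var f_u(S)\le C(M^2k+M^4)$.
\end{lemma}

\begin{proof}
By \eqref{eq:hyper}, $(1-p_t)\Pr[t\in R(S)]\ge q_t$ for $t\in I$. Lemma~\ref{lem:weights}(b) then gives
\[
\Ex f_u(S)\ge\frac1d\sum_{t\in I:\,u_t=2}w_tx_tq_t\ge\kappa k.
\]

For the variance, expose the elements $s_1,\dots,s_{d-1}$ of $S$ in random order. We have
\[
\Ex[f_u(S)\mid s_1,\dots,s_i]=\sum_t\theta^i_t\,(1-z_t(s_i)),
\]
where $\theta^i_t=0$ unless $t\in I$ and $u_t=2$, in which case
\[
\theta^i_t=w_tp_t(1-p_t)\,\one[s_1,\dots,s_{i-1}\notin T_t]\prod_{l=i}^{d-2}\Big(1-\frac{p_tN}{N-l}\Big).
\]
The vector $\theta^i$ depends only on $s_1,\dots,s_{i-1}$. Lemma~\ref{lem:weights}(a) gives $p_t\le w_t/d$, and so $b(\theta^i)\le\max_{t\in I}w_t^4/d\le CM/d$.

The indicator in $\theta^i_t$ has mean at most $(1-p_t)^{i-1}$, and the product is at most $(1-p_t)^{d-1-i}$. Therefore
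\[
\Ex(\theta^i_t)^2\le w_t^2p_t(1-p_t)^{d-1}\le w_t^3(1-p_t)^{d-1}/d.
\]
Parts (a) and (c) of Lemma~\ref{lem:weights} now give $\Ex v(\theta^i)\le C_0L/d\le C_0Mk$.

Given the earlier elements, $s_i$ is uniform on a set containing at least half of $W$. The conditional variance of the $i$-th martingale increment is thus at most twice the right-hand side of \eqref{eq:second} at $\theta^i$. Its expectation is at most $C(M^2k/d+M^4/d^2)$. Summing over $i$ completes the proof.
\end{proof}

\begin{lemma}[Lower bound of Theorem~\ref{thm:main}]
There is $\zeta>0$, depending only on $\gamma$, such that $(1+\eps_2)M^2>\zeta k$. Consequently, \eqref{eq:lower} holds.
\end{lemma}

\begin{proof}
Suppose that $(1+\eps_2)M^2\le\zeta k$, where $\zeta\le1$ is a small constant chosen below. For an observation $y\in\{0,1\}^L$ and a candidate $j\in W\setminus S$, define the score
\[
F_S(y,j)=\sum_{t\in R(S)}w_t\,y_t\,(z_t(j)-p_t).
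\]
Call $S$ \emph{typical} if $\sum_{t\in R(S)}w_t^4x_t\le C_0L/\eta$. Since $\Pr[t\in R(S)]\le(1-p_t)^{d-1}$, Lemma~\ref{lem:weights}(c) and Markov's inequality show that $S$ is typical with probability at least $1-\eta$.

Fix a typical $S$ and a vector $\theta$ with $|\theta_t|\le w_t$ on $R(S)$ and $\theta_t=0$ elsewhere. By Lemma~\ref{lem:weights}(a), $v(\theta)\le CMdk$ and $b(\theta)\le CM$. Apply \eqref{eq:tail} with $s=1+\eps_2+\ln(2/\eta)$. The threshold there is at most
\[
C\Big(\sqrt{(1+\eps_2)M^2k}+(1+\eps_2)M^2\Big)\le C\sqrt\zeta\,k\le\kappa k/4
\]
if $\zeta$ is small enough. Since $|W\setminus S|\ge N/2$, a uniform $j\in W\setminus S$ satisfies
\begin{equation}\label{eq:small}
\Pr\big[\langle\theta,z(j)-p\rangle>\kappa k/4\big]\le\eta\exp(-\eps_2).
\end{equation}

Now draw $S$, and then draw $j,j'$ independently and uniformly from $W\setminus S$. We compare
\begin{align*}
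P_{\rm in}&=\Pr\big[S\text{ is typical and }F_S(\cT(S\cup\{j\}),j)>\kappa k/4\big],\\
P_{\rm out}&=\Pr\big[S\text{ is typical and }F_S(\cT(S\cup\{j'\}),j)>\kappa k/4\big].
\end{align*}
For fixed $S,j,j'$, the two infected sets are equal or neighbors. Applying privacy and averaging gives
\begin{equation}\label{eq:dp}
P_{\rm in}\le\exp(\eps_2)P_{\rm out}+\delta.
\end{equation}

To bound $P_{\rm out}$, condition on $S$, $j'$, and $U$. This fixes the observation $y$ and leaves $j$ uniform in $W\setminus S$. Taking $\theta_t=w_ty_t$ on $R(S)$ in \eqref{eq:small} gives $P_{\rm out}\le\eta\exp(-\eps_2)$.

To bound $P_{\rm in}$, condition on $S$ and on $U=u$. If $t\in R(S)$ and $u_t=2$, then the outcome of test $t$ is $z_t(j)$, and
\[
z_t(j)(z_t(j)-p_t)=p_t(1-p_t)+(1-p_t)(z_t(j)-p_t).
\]
It follows that
\[
F_S(\cT(S\cup\{j\}),j)=f_u(S)+\langle\theta,z(j)-p\rangle,
\]
where $\theta$ is supported on $R(S)$ and equals $0$, $w_t$, or $w_t(1-p_t)$ there, according as $u_t$ is $0$, $1$, or $2$. If $u$ is informative, then Lemma~\ref{lem:signal} and Chebyshev's inequality give
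\[
\Pr[f_u(S)<3\kappa k/4]\le C\zeta\le\eta
\]
for small enough $\zeta$. If $S$ is typical, then \eqref{eq:small} applied to $-\theta$ shows that the inner product is below $-\kappa k/4$ with probability at most $\eta$. Outside these exceptional events, the score is at least $\kappa k/2$. Accounting also for atypical $S$ and, by Lemma~\ref{lem:fano}, for uninformative $U$, we get $P_{\rm in}\ge1-\eps_1-4\eta$.

Inequality \eqref{eq:dp} now gives $\eps_1+\delta\ge1-5\eta>1-\gamma$, a contradiction. Hence $(1+\eps_2)M^2>\zeta k$. Finally, Lemma~\ref{lem:fano} gives $M\le L/(\kappa dk)$, so
\[
L\ge\kappa\sqrt\zeta\;\frac{d\,k^{3/2}}{\sqrt{1+\eps_2}}.\qedhere
\]
\end{proof}

\section{Proof of Theorem~\ref{thm:linear}}\label{sec:linear}

The scheme holds $O(\log(n/d))$ copies of a non-private design, each of which leaves out part of the population. The collector keeps one copy at random. Implied constants in this section depend on $\gamma$ and $\eta$.

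\begin{lemma}\label{lem:family}
Under the assumptions of Theorem~\ref{thm:linear}, there are sets $H_1,\dots,H_K\subseteq V$, with $K=O(\ln(n/d))$, such that for a uniform index $s\le K$:
(a) any two individuals both lie in $H_s$ with probability at least $\gamma^2/8$;
(b) $\Pr[|e\cap H_s|>\gamma d]\le\eta$ for every $e\in E$.
\end{lemma}

\begin{proof}
Put $p=\gamma/2$ and $\xi=\eta\gamma^2/8$. For $d\ge1/\xi$, partition $V$ into $O(n/d)$ blocks of size at most $\xi d$. There are at least two blocks. Form each $H_s$ by including every block independently with probability $p$, and let $\chi_B(s)=\one[B\subseteq H_s]$. By Hoeffding's inequality and a union bound over pairs of blocks, some choice with $K=O(\ln(n/d))$ satisfies
\[
\Ex_s[\chi_B\chi_{B'}]\ge p^2/2,\qquad\Ex_s[(\chi_B-p)(\chi_{B'}-p)]\le\xi
\]
for all blocks $B\ne B'$. The first inequality gives (a), also for two individuals in the same block. The second gives
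\[
\Ex_s(|e\cap H_s|-pd)^2\le\sum_B|e\cap B|^2+\xi d^2\le2\xi d^2.
\]
By Markov's inequality, the probability in (b) is at most $2\xi/p^2=\eta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:linear}]
Let $\ell=\lceil\gamma d\rceil\le\beta$. We use a standard list-disjunct design \cite{DGV,INR}: pools $P_1,\dots,P_J$ such that, for all disjoint $A,B\subseteq V$ with $|A|\le d$ and $|B|=\ell$, some pool avoids $A$ and meets $B$. A pool containing each individual independently with probability $1/(2d)$ does so with probability at least $(1-\exp(-\gamma/2))/2$. A union bound over $A$ and $B$ shows that $J=O(d\ln(n/d))$ pools suffice.

Our design consists of the pools $P_i\setminus H_s$ for all $i\le J$ and $s\le K$, together with $K$ arbitrary extra pools. The collector draws $s$ uniformly, leaves copy $s$ intact, forces the other copies to $0$, and announces $s$ by forcing the extra outcomes. The number of tests is $K(J+1)=O(d\ln^2(n/d))$.

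The lab thus sees the outcomes of $P_1,\dots,P_J$ on the set $e\setminus H_s$. It outputs the individuals who lie in no negative $P_i$. This output contains $e\setminus H_s$ and fewer than $\ell$ other individuals, so accuracy follows from Lemma~\ref{lem:family}(b). Two neighbors give the same observation whenever $H_s$ contains the two individuals on which they differ. Privacy therefore follows from Lemma~\ref{lem:family}(a).
\end{proof}

\section{The Role of the Specimen Collector}\label{sec:collector}

Both schemes use only the operations of \eqref{eq:model}, which can be carried out as described in \cite{GLS}. A mixture of all specimens supplies a positive outcome, and a neutral substance supplies a negative one. The collector can draw $U$ before any specimen arrives. No computational assumption is made about the lab.

The lower bound depends on two features of \eqref{eq:model}. The first is that outcomes cannot be inverted. If they could be, Lemma~\ref{lem:relaxed} would give the guarantees of Corollary~\ref{cor:threshold} with $(\ln n)^{1+o(1)}$ tests.

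The second is that the pools are fixed. Suppose that the collector may also discard individual specimens before pooling, which makes the effective pools random and lies outside \eqref{eq:model}. It could then discard $H_s$ in Section~\ref{sec:linear} and use a single copy of the design. This gives the guarantee of Theorem~\ref{thm:linear} with $O(d\ln(n/d))$ tests. By Theorem~\ref{thm:main}, for $\beta\le(1-\gamma)d$ and $\eta<\gamma^2/8$, no noise added after pooling can achieve the same when $n/d$ is large.

\section{Conclusion and Future Research}

With fixed pools, differential privacy raises the number of tests from order $d\log(n/d)$ to order at least $d\log^{3/2}(n/d)/\sqrt{1+\eps_2}$. For $d=(\log n)^{o(1)}$, this bound is tight up to a factor $(\log n)^{o(1)}$. In that range, at $\eps_1=\eps_2=0$, the first nontrivial guarantee and the asymptotically optimal one appear at the same exponent.

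Two gaps remain. We do not know whether the factor $(\log n)^{o(1)}$ in Corollary~\ref{cor:threshold} can be replaced by a constant for fixed $d$. Our construction is asymptotic, and its constants are too large for practical use. For large $d$, such as $d=\sqrt n$, Theorems~\ref{thm:main} and~\ref{thm:linear} leave the exponent of the logarithm between $3/2$ and $2$.

\begin{thebibliography}{99}

\bibitem{GLS} M. Gonen, M. Langberg, and A. Sprintson, ``On subset retrieval and group testing problems with differential privacy constraints,'' arXiv:2501.13278, 2025.

\bibitem{DGV} A. De Bonis, L. Gasieniec, and U. Vaccaro, ``Optimal two-stage algorithms for group testing problems,'' \emph{SIAM J. Comput.}, vol. 34, 2005.

\bibitem{INR} P. Indyk, H. Q. Ngo, and A. Rudra, ``Efficiently decodable non-adaptive group testing,'' in \emph{Proc. SODA}, 2010.

\bibitem{DMNS} C. Dwork, F. McSherry, K. Nissim, and A. Smith, ``Calibrating noise to sensitivity in private data analysis,'' in \emph{Proc. TCC}, 2006.

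\bibitem{CCG} A. Cohen, A. Cohen, and O. Gurewitz, ``Secure group testing,'' arXiv:1607.04849, 2016.

\bibitem{AFBC} M. J. Atallah, K. B. Frikken, M. Blanton, and Y. Cho, ``Private combinatorial group testing,'' in \emph{Proc. ASIACCS}, 2008.

\bibitem{Tardos} G. Tardos, ``Optimal probabilistic fingerprint codes,'' \emph{J. ACM}, vol. 55, 2008.

\bibitem{BUV} M. Bun, J. Ullman, and S. Vadhan, ``Fingerprinting codes and the price of approximate differential privacy,'' in \emph{Proc. STOC}, 2014.

\bibitem{DSSUV} C. Dwork, A. Smith, T. Steinke, J. Ullman, and S. Vadhan, ``Robust traceability from trace amounts,'' in \emph{Proc. FOCS}, 2015.

\bibitem{LT} X. Lyu and K. Talwar, ``Fingerprinting codes meet geometry: Improved lower bounds for private query release and adaptive data analysis,'' arXiv:2412.14396, 2024.

\bibitem{RT} P. Raghavendra and N. Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{Proc. SODA}, 2012.

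\bibitem{Eldan} R. Eldan, ``Taming correlations through entropy-efficient measure decompositions with applications to mean-field approximation,'' arXiv:1811.11530, 2018.

\bibitem{KS} W. Kautz and R. Singleton, ``Nonrandom binary superimposed codes,'' \emph{IEEE Trans. Inf. Theory}, vol. 10, 1964.

\bibitem{BF} D. Beaver and J. Feigenbaum, ``Hiding instances in multioracle queries,'' in \emph{Proc. STACS}, 1990.

\bibitem{ALRS} S. Ar, R. J. Lipton, R. Rubinfeld, and M. Sudan, ``Reconstructing algebraic functions from mixed data,'' \emph{SIAM J. Comput.}, vol. 28, 1998.

\bibitem{BB} J. Bar-Ilan and D. Beaver, ``Non-cryptographic fault-tolerant computing in a constant number of rounds of interaction,'' in \emph{Proc. PODC}, 1989.

\bibitem{FKN} U. Feige, J. Kilian, and M. Naor, ``A minimal model for secure computation,'' in \emph{Proc. STOC}, 1994.

\bibitem{Barrington} D. A. Barrington, ``Bounded-width polynomial-size branching programs recognize exactly those languages in NC$^1$,'' \emph{J. Comput. Syst. Sci.}, vol. 38, 1989.

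\bibitem{Kilian} J. Kilian, ``Founding cryptography on oblivious transfer,'' in \emph{Proc. STOC}, 1988.

\end{thebibliography}

\end{document}
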